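# How Long Can a Mistake Last? Self-Sustaining Errors in Learning about a Changing State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long one agent's signal error can affect others in the model of Dasaratha, Golub and Hak, with one-period memory. On $n$ nodes with signal variances in a fixed range, errors last $O(n)$ periods and every social influence is $O(n^{3/2})$. For every nonzero persistence of the state and every common signal variance, there are directed networks that attain both orders in every stationary linear equilibrium under the diffuse prior. On spatially periodic networks the answer depends on dimension. In one or two dimensions, translation-invariant equilibria forget errors in bounded time. In three or more, there are undirected networks of bounded degree, with identically distributed signals, whose symmetric equilibria sustain a disagreement between two large groups. The disagreement is independent of the state, does not vanish as $n$ grows, and lasts for order $n$ periods.

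## 1. Introduction

Someone misreads a report and acts on it. Her neighbors learn from her action, their neighbors learn from them, and her mistake outlives her. When conditions keep changing, one expects it to fade quickly: every generation receives new evidence and knows that inherited opinions are out of date. Does optimal updating guarantee this?

Dasaratha, Golub and Hak (2023, henceforth DGH) provide a setting for the question. Short-lived agents estimate an AR(1) state from a private signal and their neighbors' recent estimates. DGH define an agent's *social influence* as the total effect of her signal on all later actions. They prove that it is finite in equilibrium, and their simulations find it roughly proportional to degree. We ask how large it can be and how long it can last. Throughout, agents observe one period of past actions, and equilibria are stationary and linear.

Our *first* contribution is a pair of bounds for arbitrary networks with signal variances in a fixed range. Errors have lifetime $O(n)$, and the squared influences sum to $O(n^3)$. By comparison, DGH's updating rule with nonnegative weights gives bounded lifetimes and influences that sum to $O(n)$.

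Our *second* contribution is that the larger bounds are sharp, even with identically distributed signals and arbitrarily low nonzero persistence. We construct directed networks on which, in every equilibrium under DGH's diffuse prior, errors last for order $n$ periods. A positive fraction of agents each have influence of order $n$, and one has influence of order $n^{3/2}$. The law of large numbers fails for the average action, although every signal has a vanishing coefficient in it.

Our *third* contribution concerns networks that repeat a fixed local pattern in space. In dimensions one and two, translation-invariant equilibria have bounded lifetimes and bounded influence. In every higher dimension there is an undirected pattern whose symmetric equilibria divide society into two persistently disagreeing camps. These results hold under both the diffuse prior and the correctly specified stationary prior.

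In both constructions, the updating matrix has an eigenvalue within $O(1/n)$ of the unit circle. No parameter is set to a critical value to achieve this. Equilibrium forces it.

**An example.** The following calculation takes some weights as given and only illustrates the mechanism. Let the state be a random walk with innovation $\nu$ of variance one. Suppose that opinion leaders in two camps misjudged yesterday's state by $+z$ and $-z$. *Insiders* listen to one camp. *Bridges* listen to both, so they are better informed and rely slightly more on what they hear. Say the average errors of the first camp's insiders and of the bridges are

$$0.45\,(z-\nu)\qquad\text{and}\qquad -0.5\,\nu .$$

A new opinion leader in the first camp observes both averages. If $z$ is usually tiny, she should use weights close to $10$ and $-9$. This cancels $\nu$ but leaves $4.5z$. After averaging with her own signal she passes on, say, $2.25z$. Small disagreements therefore grow.

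As the variance of $z$ rises she moderates her weights, and the multiplier $\lambda$ on $z$ falls. Fresh signal errors add variance of order $1/n$ in each round, so stationarity requires

$$\operatorname{Var}(z)\asymp\frac{1}{n(1-\lambda^2)} .$$

The variance cannot vanish, since then $\lambda>1$. Hence $1-\lambda^2$ is of order $1/n$.

**Outline.** Sections 2 and 3 describe the model and its equilibria. Section 4 gives the sharp bounds, and Section 5 studies periodic networks. Section 6 reviews related work, and Section 7 discusses scope. Proofs are in the appendices.

## 2. Model

**State.** The state follows $\theta_t=\rho\theta_{t-1}+\nu_t$ for $t\in\mathbb Z$, where $0<|\rho|\le1$ and $\nu_t$ is standard normal.

**Information.** There are $n$ nodes. At date $t$, a new agent at node $i$ observes the actions $a_{j,t-1}$ of the nodes $j$ in her neighborhood $\mathcal N_i$. She also sees $s_{i,t}=\theta_t+\eta_{i,t}$, where $\eta_{i,t}$ is centered normal with variance $\sigma_i^2\in[\underline\sigma^2,\overline\sigma^2]\subset(0,\infty)$. All shocks are independent. Signals are *identical* if every $\sigma_i^2$ equals the same $\sigma^2$.

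**Best responses.** The agent minimizes the mean square of her error $x_{i,t}=a_{i,t}-\theta_t$. She first forms a social signal $r_{i,t}=\sum_{j\in\mathcal N_i}\omega_{ij}a_{j,t-1}$, with weights that minimize $\kappa_i^2=\mathbb E(r_{i,t}-\theta_{t-1})^2$. We consider two specifications.

- Under the *diffuse prior*, the weights $\omega_{ij}$ must sum to one. This is the rule in DGH's equation (3.1).
- Under the *stationary prior*, available when $|\rho|<1$, the weights are unrestricted. Actions are then conditional expectations under the true distribution.

In either case she plays

$$a_{i,t}=w_is_{i,t}+b_i\rho\, r_{i,t},\qquad p_i=1+\rho^2\kappa_i^2,\quad b_i=\frac{\sigma_i^2}{\sigma_i^2+p_i},\quad w_i=1-b_i. \tag{2.1}$$

Her error variance is $b_ip_i=w_i\sigma_i^2$. Under the diffuse prior, an agent without neighbors plays her signal. When $|\rho|=1$, stationarity refers to errors.

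## 3. Equilibrium and persistence

Best responses map one period's covariance matrix of errors to the next period's. Under the stationary prior, we include $\theta_t$ in this matrix. An *equilibrium* is a fixed point of this map, together with its weights. Writing $A_{ij}=\rho b_i\omega_{ij}$, actions satisfy

$$a_t=Aa_{t-1}+\operatorname{diag}(w)\,s_t .$$

An equilibrium is *symmetric* if it is invariant under all automorphisms of the network that preserve signal variances.

Let $q$ be the minimum of $\sigma^2/(1+\sigma^2)^2$ over $[\underline\sigma^2,\overline\sigma^2]$, and let $K=\overline\sigma^2/q$. Write $\operatorname{sp}(A)$ for the spectral radius of $A$, and $\theta$ for the entire path of the state.

**Lemma 1.** *Under either prior, a symmetric equilibrium exists. In every equilibrium, $\operatorname{sp}(A)<1$ and*

$$\Sigma:=\operatorname{Cov}(a_t\mid\theta)=\sum_{s\ge0}A^sQ(A^s)^\top,\qquad Q:=\operatorname{diag}(w_i^2\sigma_i^2)\succeq qI,\qquad \Sigma_{ii}\le\overline\sigma^2 .$$

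A unit error in $s_{i,t}$ changes $a_{j,t+s}$ by $(A^s)_{ji}w_i$. We measure the duration and the total size of these effects.

**Definition 1.** The *lifetime of errors* and the *social influence* of node $i$ are

$$\tau=\frac1{1-\operatorname{sp}(A)},\qquad \operatorname{SI}(i)=w_i\sum_{s\ge1}\sum_j(A^s)_{ji}.$$

The second definition is DGH's.

## 4. How long can an error last?

### A benchmark without anti-imitation

**Fact 1.** *Under the diffuse prior, if all $\omega_{ij}\ge0$, then $\tau\le1+\overline\sigma^2$ and $\sum_i|\operatorname{SI}(i)|\le\overline\sigma^2n$.*

Indeed, the absolute row sums of $A$ are then at most $\overline\sigma^2/(1+\overline\sigma^2)$, and both bounds follow by summing a geometric series. Under this prior, long lifetimes therefore require negative weights.

### 4.1. Bounds for arbitrary networks

**Theorem 1.** *Consider any equilibrium on any network, under either prior. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ satisfy*

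$$\frac1n\sum_{j=1}^n\frac1{1-|\lambda_j|^2}\le K. \tag{4.1}$$

*In particular, $\tau\le2Kn$. Moreover, $\sum_i\operatorname{SI}(i)^2\le Cn^3$, where $C$ depends only on $\underline\sigma^2$ and $\overline\sigma^2$.*

Inequality (4.1) is a budget for persistence: the $n$ modes of the system have bounded average lifetime. The last bound implies that the average absolute influence is $O(n)$ and the largest is $O(n^{3/2})$.

### 4.2. The bounds are attained

A single mode can take a fixed share of the whole budget. Let $\bar a_t$ denote the population's average action.

**Theorem 2.** *Fix $0<|\rho|\le1$ and $\sigma^2>0$, and assume the diffuse prior. There are $c,C>0$ such that, for every large $n$, some directed network with $n$ nodes and identical signals of variance $\sigma^2$ has the following properties in every equilibrium.*

1. *The lifetime of errors is at least $cn$.*
2. *At least $cn$ nodes have social influence at least $cn$, and some node has social influence at least $cn^{3/2}$.*
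3. *$\operatorname{Var}(\bar a_t\mid\theta)\ge c$, although every signal has a coefficient in $\bar a_t$ of absolute value at most $Cn^{-1/2}$.*

### 4.3. Discussion of the proof

The network has two mirror-image camps, each of which relays its estimates through a sequence of layers. Near the end, some agents observe a sample of the preceding layer and others observe all of it. The two kinds of agents use slightly different weights, which gives the first layer the incentive described in the introduction.

The main difficulty is to exclude equilibria in which the camps use different weights. The relay solves this. It shrinks an error by a factor of order $\varphi$, but shrinks a difference between error variances by a factor of order at most $\varphi^2$. We choose the sample size so that the first layer's desired amplification is of order $\varphi^{-3/2}$. This is enough to sustain errors and too little to sustain asymmetry.

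## 5. The role of dimension

The networks in Theorem 2 have one-way links and large neighborhoods. Long-lived errors need neither, but whether they can occur depends on the geometry of the network.

**Definition 2.** A *$D$-dimensional pattern* consists of a finite set of roles, a signal variance for each role, and a finite set of triples $(\alpha,\alpha',y)$, where $\alpha,\alpha'$ are roles and $y\in\mathbb Z^D$. The network $G_L$ has a node $(x,\alpha)$ for each site $x\in(\mathbb Z/L\mathbb Z)^D$ and each role $\alpha$. For each listed triple, $(x,\alpha)$ observes $(x+y,\alpha')$.

We take $L$ large enough that distinct offsets $y$ remain distinct modulo $L$. Degrees do not depend on $L$, and $n$ is proportional to $L^D$. Symmetric equilibria are translation invariant.

**Theorem 3.** *Fix $\rho$, either prior, and a pattern of dimension $D\le2$. There is a $C$ such that, for all $L$, every translation-invariant equilibrium on $G_L$ has $\tau\le C$ and $|\operatorname{SI}(i)|\le C$ for all $i$. Conditional on $\theta$, the average action of any nonempty set $S$ of nodes has variance at most $C/|S|$.*

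The pattern may be directed, signals may differ across roles, and weights may have either sign.

**Theorem 4.** *Fix $D\ge3$, $0<|\rho|\le1$, $\sigma^2>0$, and either prior. There are $c,C>0$ and a $D$-dimensional pattern, with identical signals of variance $\sigma^2$ and connected undirected networks $G_L$, such that the following holds for all $L\ge3$ in every symmetric equilibrium.*

1. *The lifetime of errors is at least $cn$.*
2. *There are two disjoint groups of at least $n/4$ nodes each such that the difference $\Gamma_t$ between their average actions is independent of $\theta$, and*

$$\operatorname{Var}(\Gamma_t)\ge c,\qquad \mathbb E(\Gamma_{t+2s}-\Gamma_t)^2\le Cs/n\quad\text{for all }s\ge1.$$

Even lags appear because the network is bipartite. Adding one-way followers turns the disagreement into influence.

**Corollary 1.** *Under the hypotheses of Theorem 4, there are $c>0$ and a directed $D$-dimensional pattern with identical signals such that each $G_L$, $L\ge3$, has a translation-invariant equilibrium in which at least $cn$ nodes have $|\operatorname{SI}(i)|\ge cn$.*

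Thus all three conclusions of Theorem 3 can fail when $D\ge3$. In particular, no function of degrees, signal precisions and $\rho$ bounds the magnitude of social influence.

### Discussion of the proofs

As in the example, the first-order conditions require a minimum amount of disagreement between the camps. This variance must be carried by spatial frequencies $\xi$, and in our construction a nonzero frequency can carry at most order $1/(n|\xi|^2)$.

When $D\ge3$, these amounts have a bounded sum. We design the pattern so that the sum falls short of what is required. The remainder must sit at frequency zero, which is a society-wide disagreement.

When $D\le2$, the corresponding sum diverges. One nearly permanent mode would make the nearby frequencies persistent enough to violate (4.1).

## 6. Related literature

The closest work is DGH. The model, the use of anti-imitation to cancel outdated information, and the definition of influence are theirs. Their Proposition 5 obtains finiteness of influence from bounded action variances, and Theorem 1 makes that idea quantitative. Lemma 1 adapts their existence argument. Frongillo, Schoenebeck and Tamuz (2011) earlier studied steady states and best responses when the state is a random walk.

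With a fixed state and exogenous weights, DeMarzo, Vayanos and Zwiebel (2003) relate influence to network position. Golub and Jackson (2010) show that errors wash out when every agent's weight in the consensus vanishes. Theorem 2 shows that vanishing coefficients are not enough with a changing state, because errors can accumulate over many dates.

Dimension thresholds are known for linear systems with *prescribed* weights. Bamieh, Jovanović, Mitra and Patterson (2012) find dimension-dependent limits on noisy consensus. Jiradilok and Mossel (2024) show that a Gaussian automaton with its gain set at the critical value retains local information about its initial condition exactly in dimensions three and higher. Schennach (2018) obtains long memory from networks of short-memory linear units. Here the weights are best responses, and nearness to criticality is a conclusion.

The variance accounting in Theorem 4 is borrowed from the spherical model of Berlin and Kac (1952), where a constraint imposes the total variance. In our setting, agents' first-order conditions take the place of that constraint. Theorem 3 is in the spirit of Mermin and Wagner (1966). The idea that optimization can drive a system to criticality appears in Patzelt and Pawelzik (2011), for a single adaptive controller.

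Finally, Jovanovic (1987) derives aggregate risk from independent shocks through strategic interaction. Chahrour and Gaballo (2015) obtain sentiment fluctuations from vanishingly small common shocks when agents learn from prices. Our agents have no payoff interactions, and their only common shock is the state innovation, of which the disagreement is independent.

## 7. Discussion

Theorems 2 and 4 describe what equilibrium permits on specially designed networks. They do not conflict with DGH's simulations on random networks. Our constants are not optimized, and the degrees in Theorem 4 are bounded but large.

Both constructions use an exact mirror symmetry between the camps. We have not proved robustness to perturbing it, nor convergence to these equilibria from an initial date. Longer memory remains open. So does the question of whether Theorem 3 extends to equilibria that are not translation invariant.

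## References

Bamieh, B., M. Jovanović, P. Mitra and S. Patterson (2012). Coherence in large-scale networks: Dimension-dependent limitations of local feedback. *IEEE Transactions on Automatic Control* 57.

Berlin, T. and M. Kac (1952). The spherical model of a ferromagnet. *Physical Review* 86.

Chahrour, R. and G. Gaballo (2015). On the nature and stability of sentiments. Boston College Working Paper 873.

Dasaratha, K., B. Golub and N. Hak (2023). Learning from neighbours about a changing state. *Review of Economic Studies* 90. arXiv:1801.02042.

DeMarzo, P., D. Vayanos and J. Zwiebel (2003). Persuasion bias, social influence, and unidimensional opinions. *Quarterly Journal of Economics* 118.

Frongillo, R., G. Schoenebeck and O. Tamuz (2011). Social learning in a changing world. arXiv:1109.5482.

Golub, B. and M. Jackson (2010). Naïve learning in social networks and the wisdom of crowds. *American Economic Journal: Microeconomics* 2.

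Jiradilok, P. and E. Mossel (2024). Gaussian broadcast on grids. arXiv:2402.11990.

Jovanovic, B. (1987). Micro shocks and aggregate risk. *Quarterly Journal of Economics* 102.

Mermin, N. and H. Wagner (1966). Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Physical Review Letters* 17.

Patzelt, F. and K. Pawelzik (2011). Criticality of adaptive control dynamics. *Physical Review Letters* 107.

Schennach, S. (2018). Long memory via networking. *Econometrica* 86.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Since $p_i\ge1$, every best response has $w_i\ge1/(1+\sigma_i^2)$. Hence $Q\succeq qI$.

Under the diffuse prior, consider the covariance matrices $V$ of $x_t$ with $V\succeq qI$ and $V_{ii}\le\sigma_i^2$. Under the stationary prior, consider the covariance matrices of $(\theta_t,x_t)$ that dominate $\operatorname{diag}(0,qI)$ and have $\operatorname{Var}\theta_t=1/(1-\rho^2)$ and $\operatorname{Var}x_{i,t}\le\sigma_i^2$.

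Each set is compact and convex. On it, optimal weights are unique and continuous, and the best-response map takes the set into itself. The map commutes with automorphisms, so it preserves the nonempty subset of invariant matrices. Brouwer's theorem gives a symmetric equilibrium.

In any equilibrium, the part of $x_t$ due to the last $S$ periods of signal errors is independent of the rest. Its covariance is $\sum_{s<S}A^sQ(A^s)^\top$, whose diagonal is therefore at most $\overline\sigma^2$. Thus $A^s\to0$, and the formula for $\Sigma$ follows. ∎

**Proof of Theorem 1.** Schur's inequality gives $\sum_j|\lambda_j|^{2s}\le\|A^s\|_F^2$. Sum over $s$ and use

$$q\sum_{s\ge0}\|A^s\|_F^2\le\operatorname{tr}\Sigma\le n\overline\sigma^2$$

to obtain (4.1). Then $\tau\le2/(1-\operatorname{sp}(A)^2)\le2Kn$.

Next, $\Sigma\preceq n\overline\sigma^2I\preceq KnQ$, so

$$A\Sigma A^\top=\Sigma-Q\preceq\Big(1-\frac1{Kn}\Big)\Sigma .$$

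Put $v_s=Q^{1/2}(A^s)^\top\mathbf 1$. For every $S\ge0$,

$$\sum_{s\ge S}\|v_s\|^2=\mathbf 1^\top A^S\Sigma(A^S)^\top\mathbf 1\le e^{-S/(Kn)}n^2\overline\sigma^2 .$$

Applying Cauchy–Schwarz to consecutive blocks of $n$ dates gives

$$\sum_{s\ge0}\|v_s\|\le\overline\sigma\, n^{3/2}\sum_{j\ge0}e^{-j/(2K)}.$$

The $i$th coordinate of $\sum_{s\ge1}v_s$ is $\sigma_i\operatorname{SI}(i)$, which proves the last claim. ∎

We record two observations for later use.

*Bounds on weights.* With identical signals, an agent who has a neighbor can copy that neighbor. Therefore

$$\kappa_i^2\le\sigma^2,\qquad 1\le p_i\le1+\sigma^2,\qquad \frac{\sigma^2}{1+2\sigma^2}\le b_i\le\frac{\sigma^2}{1+\sigma^2}. \tag{A.1}$$

*Mirror decomposition.* Suppose signals are identical and the weights are invariant under an involution $i\mapsto i'$. The differences $a_i-a_{i'}$ then follow a closed stable recursion driven by the shocks $\eta_i-\eta_{i'}$. They are therefore independent of $\theta$ and of all sums $x_i+x_{i'}$.

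## Appendix B. Proof of Theorem 2

Until the end of Step 3, the constants $c,C>0$ depend only on $\rho$ and $\sigma^2$.

### B.1. The network

For $X\in[0,\sigma^2]$, let $p,b,w$ be given by (2.1) with $\kappa^2=X$, and define

$$f_N(X)=b^2p+w^2\sigma^2/N .$$

This is the variance of the average error of $N$ agents who share a social signal with error variance $X$. The map preserves $[0,\sigma^2]$, and

$$|f_N'(X)|=\rho^2b^2\,|1-2w(1-1/N)|\le\rho^2b^2. \tag{B.1}$$

By (A.1), it is a contraction uniformly in $N\le\infty$. Let $\beta\in(0,1)$ be the value of $|\rho|b$ at the fixed point of $f_\infty$.

Orbits of $f_N$ converge geometrically, $\log b$ is Lipschitz in $X$, and the fixed point of $f_N$ tends to that of $f_\infty$. Hence, for any $J$ and all $N$ sufficiently large given $J$, every orbit $X_1,X_2,\dots$ satisfies

$$c\beta^s\le\prod_{j=1}^s|\rho|\,b(X_j)\le C\beta^s\qquad(s\le J). \tag{B.2}$$

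Take a large even integer $J$, and put

$$\varphi=\beta^J,\qquad k=\lceil\varphi^{-3/2}\rceil .$$

Let $N=R^2$, where $R$ is the largest multiple of $k$ with $(2J+8)R^2\le n/2$. Each of two camps, $+$ and $-$, contains the following *classes* of nodes.

- One *leader*, who observes nobody.
- $N$ *sources*, in $R$ groups of size $R$, who observe nobody.
- $N$ *reporters*, in $R$ groups of size $R$. Each observes the leader and the corresponding group of sources.
- *Layers* $1,\dots,J$, each a class of $N$ nodes. The $l$th node of layer 2 observes the $l$th node of layer 1 and the $l$th reporter. For $j\ge3$, each node of layer $j$ observes all of layer $j-1$.
- $N/k$ *samplers*, who observe disjoint blocks of $k$ nodes of layer $J-1$.

Each node of layer 1 observes all samplers of its own camp and all of layer $J$ of the *other* camp. The remaining $n_a\ge n/2$ nodes form an *audience*. Each observes all of layer 1 of camp $+$, and nobody observes them.

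Fix any equilibrium. Bars denote class averages. The subscripts $0$, $S$ and $a$ denote reporters, samplers and the audience.

### B.2. Step 1: Reduction to two numbers

Reporters weight their observations equally. All nodes of layer 1 in a camp have the same neighborhood, so they share a social signal. Call its error variance $\kappa_\pm^2$, and set $\Delta=|\kappa_+^2-\kappa_-^2|\le\sigma^2$.

A reporter's date-$t$ error involves only $\nu_t$, her own date-$t$ signal error, and the date-$(t-1)$ signal errors of the leader and sources. Of these, only $\nu_t$ enters a date-$t$ error in layer 1. The covariance of the two errors is thus exactly $b_0b_1$. So every node of layer 2 puts the weight

$$\gamma=\frac{b_0(p_0-b_1)}{b_0(p_0-b_1)+b_1(p_1-b_0)}\in[c,1-c]$$

on its neighbor in layer 1. The bounds follow from (A.1).

The covariance matrix of layer 2 is invariant under permuting the reporter groups and permuting within them. Hence layer 3 uses equal weights, and

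$$\kappa_3^2=b_2^2\big[1+\rho^2\operatorname{Var}(\gamma\bar x_1+(1-\gamma)\bar x_0)\big]+w_2^2\sigma^2/N .$$

Here $\operatorname{Var}\bar x_1=f_N(\kappa_\pm^2)$, $\operatorname{Cov}(\bar x_0,\bar x_1)=b_0b_1$, and $\operatorname{Var}\bar x_0$ is the same in both camps. All denominators involved are bounded away from zero. So $\kappa_3^2$ is a $C$-Lipschitz function of $\kappa_\pm^2$, and the function is the same for both camps.

Errors within each layer $j\ge3$ are exchangeable. Therefore

$$\kappa_{j+1}^2=f_N(\kappa_j^2)\quad(3\le j<J),\qquad \kappa_S^2=f_k(\kappa_{J-1}^2).$$

By (B.1), (B.2) and the chain rule,

$$|p_{S+}-p_{S-}|+|p_{J+}-p_{J-}|\le C\varphi^2\Delta. \tag{B.3}$$

Write $\ell=1/b=1+p/\sigma^2$. Within each camp,

$$\ell_S-\ell_J=\rho^2w_{J-1}^2\Big(\frac1k-\frac1N\Big)\in\Big[\frac ck,\frac Ck\Big]. \tag{B.4}$$

Let $Y_{\pm,t}=\rho\bar x_{J-1,\pm,t-1}-\nu_t$, which has variance $p_{J\pm}$. Then

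$$\ell_S\bar x_S=Y+\epsilon_S,\qquad \ell_J\bar x_J=Y+\epsilon_J .$$

The terms $\epsilon_S$ and $\epsilon_J$ consist of fresh signal errors, and have variances $kp_S^2/(\sigma^2N)$ and $p_J^2/(\sigma^2N)$.

The two classes observed by layer 1 are separately exchangeable, so it uses only their averages. Its social signal thus has error

$$e_\pm=\alpha_\pm(Y_\pm+\epsilon_{S\pm})+\alpha'_\pm(Y_\mp+\epsilon_{J\mp}).$$

Let $M_\pm$ be the covariance matrix of the two terms in parentheses. Put $v_\pm=(\alpha_\pm,\alpha'_\pm)$ and $\boldsymbol\ell_\pm=(\ell_{S\pm},\ell_{J\mp})$. The adding-up constraint and the first-order condition are

$$\boldsymbol\ell_\pm\cdot v_\pm=1,\qquad M_\pm v_\pm=\kappa_\pm^2\boldsymbol\ell_\pm. \tag{B.5}$$

### B.3. Step 2: The camps use the same weights

Put $h_\pm=\alpha_\pm+\alpha'_\pm$ and $g_\pm=\alpha_\pm-\alpha'_\pm$. The latest innovation has coefficient $-h_\pm$ in $e_\pm$, so

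$$|h_\pm|\le\kappa_\pm\le\sigma. \tag{B.6}$$

For large $J$, (B.3) and (B.4) give $\ell_{S\pm}-\ell_{J\mp}\ge c/k$, because $k\varphi^2\to0$. The constraint in (B.5) reads

$$\alpha_\pm(\ell_{S\pm}-\ell_{J\mp})=1-h_\pm\ell_{J\mp}.$$

Hence $\|v_\pm\|\le Ck$.

Since $M_\pm$ are symmetric matrices, (B.5) implies

$$\kappa_+^2-\kappa_-^2=v_-^\top(M_+-M_-)v_+-(\boldsymbol\ell_+-\boldsymbol\ell_-)\cdot(\kappa_+^2v_-+\kappa_-^2v_+).$$

By (B.3), the last term is at most $Ck\varphi^2\Delta$ in absolute value. The matrix $M_+-M_-$ is diagonal, and

$$v_-^\top(M_+-M_-)v_+=(p_{J+}-p_{J-})\frac{h_+g_-+h_-g_+}{2}+O\Big(\frac{k^3\varphi^2\Delta}{N}\Big).$$

Using (B.6) and $N\ge k^2$, we conclude that

$$\Delta\le Ck\varphi^2\Delta\le C\varphi^{1/2}\Delta .$$

For large $J$ this forces $\Delta=0$. By Step 1 and (B.5), all weights then agree across the camps, and we drop the subscripts $\pm$ on them.

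### B.4. Step 3: The multiplier is nearly one

Let $u_t=(\bar x_{1,+,t}-\bar x_{1,-,t})/2$ and $z_t=(Y_{+,t}-Y_{-,t})/2$. Following the class averages once around the network gives

$$u_t=\lambda u_{t-J}+\zeta_t,\qquad \lambda=g\psi,\qquad \psi=\rho^J\gamma\, b_1\cdots b_{J-1}\in[c\varphi,C\varphi]. \tag{B.7}$$

The bounds on $\psi$ use (B.2) and the evenness of $J$. The term $\zeta_t$ collects the signal errors picked up along the way and is independent of $u_{t-J}$. Stationarity gives $|\lambda|<1$, so $|g|\le C/\varphi$.

Put $\delta=\ell_S-\ell_J$. For large $J$, the constraint in (B.5) gives

$$h\,\frac{\ell_S+\ell_J}{2}=1-\frac{g\delta}{2}\ge1-C\varphi^{1/2}\ge\frac12 .$$

Thus $\kappa^2\ge h^2\ge c$.

Now subtract the two rows of the first-order condition in (B.5). With $Z=\operatorname{Var}z_t\le\sigma^2$, this gives

$$2gZ+\alpha\operatorname{Var}\epsilon_S-\alpha'\operatorname{Var}\epsilon_J=\kappa^2\delta\ge c/k .$$

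The two noise terms are $O(k^2/N)$. For large $N$, therefore, $gZ\ge c/k$, and in particular $\lambda>0$. Since $u_t$ equals $\rho b_1gz_{t-1}$ plus independent noise,

$$\operatorname{Var}u_t\ge cg^2Z=c\,(gZ)^2/Z\ge c/k^2 .$$

Fix $J$ large enough for all of the above and for $|h\psi|\le1/2$. From here on, constants may depend on $J$, which itself depends only on $\rho$ and $\sigma^2$. We have $N\asymp n$.

The term $\zeta_t$ is a combination, with bounded coefficients, of averages of order $N$ signal errors and of the leaders' errors divided by $R+1$. It includes the fresh errors of layer 1. So $\operatorname{Var}\zeta_t\asymp1/n$, and

$$1-\lambda^2=\frac{\operatorname{Var}\zeta_t}{\operatorname{Var}u_t}\asymp\frac1n .$$

By (B.7), some responses at lag $sJ$ are proportional to $\lambda^s$. Hence $\operatorname{sp}(A)\ge\lambda^{1/J}\ge\lambda$, which proves part 1.

### B.5. Step 4: Influence and the average action

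Class averages follow a closed recursion. On each circuit, their difference across camps is multiplied by $\lambda$ and their sum by $h\psi$. A change $\iota$ in $\bar x_{1,\pm}$ therefore changes $\bar x_{1,+}$, after $s$ circuits, by

$$\tfrac12\iota\big((h\psi)^s\pm\lambda^s\big).$$

The difference cancels in the total action of the two camps, but not in that of the audience. The total effect on later actions is thus

$$\pm\frac{n_a\rho b_a\,\iota}{2(1-\lambda)}+O(n|\iota|). \tag{B.8}$$

A unit change in a signal in layer 1 corresponds to $\iota=w_1/N$. A unit change in a leader's signal affects layer 2 exactly as would

$$\iota=\frac{(1-\gamma)\rho b_0}{\gamma(R+1)},$$

and the remaining discrepancies are $O(n|\iota|)$.

The leading term of (B.8) has magnitude of order $n$ in the first case and $n^{3/2}$ in the second. In each case it is positive for one of the two camps. This proves part 2.

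Apply the mirror decomposition to the two camps. The part of $\bar a_t$ driven by differences of mirror-image signal errors is $(n_a/n)\rho b_au_{t-1}$. It is independent of $\theta$ and of the remaining part, so $\operatorname{Var}(\bar a_t\mid\theta)\ge c$.

Finally, a unit change in a leader's signal moves the reporters' average by $O(n^{-1/2})$. Any other signal moves its own class average by $O(1/n)$. Both circuit multipliers are less than one in absolute value, so later effects on class averages obey the same bounds. This proves part 3. ∎

## Appendix C. Proof of Theorem 3

A translation-invariant $A$ is described by finitely many matrices $A_y$, one for each offset, with rows and columns indexed by roles. Their entries are bounded uniformly in $L$, because Lemma 1 gives $q\sum_jA_{ij}^2\le\overline\sigma^2$. The Fourier transform makes $A$ unitarily equivalent to the direct sum of the matrices

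$$\widehat A(\xi)=\sum_yA_ye^{\mathrm i\,y\cdot\xi},\qquad \xi\in(2\pi/L)(\mathbb Z/L\mathbb Z)^D .$$

Suppose that $\operatorname{sp}(A)\to1$ along a sequence of translation-invariant equilibria. Theorem 1 forces $L\to\infty$. Pass to a subsequence along which every $A_y$ converges. Let $\widehat A_\infty$ be the limiting function, and put $R(\xi)=\operatorname{sp}(\widehat A_\infty(\xi))$.

By continuity of the spectral radius and compactness, $R\le1$ everywhere and $R(\xi_0)=1$ for some $\xi_0$. Viewing (4.1) as a bound on the integral of a step function and applying Fatou's lemma gives

$$\int_{[-\pi,\pi]^D}\frac{d\xi}{1-R(\xi)^2}<\infty. \tag{C.1}$$

Individual eigenvalues need not be smooth in $\xi$, so we work with a product of them. Choose a contour enclosing exactly the eigenvalues of $\widehat A_\infty(\xi_0)$ that have modulus one. For $\xi$ near $\xi_0$, the associated Riesz projection $\Pi(\xi)$ is smooth. So is

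$$F(\xi)=\big|\det\big(\widehat A_\infty(\xi)\Pi(\xi)+I-\Pi(\xi)\big)\big|^2,$$

which is the product of the squared moduli of the enclosed eigenvalues.

We have $F\le R^2\le1$ and $F(\xi_0)=1$. The gradient of $F$ therefore vanishes at $\xi_0$, and nearby

$$1-R(\xi)^2\le1-F(\xi)\le C|\xi-\xi_0|^2 .$$

For $D\le2$, this contradicts (C.1). So $\operatorname{sp}(A)$ is uniformly bounded away from one, and $\tau\le C$.

The Fourier blocks have fixed size and bounded entries. Schur triangularization now gives $\|A^s\|\le C\vartheta^s$ for some $\vartheta<1$, uniformly over $L$ and the equilibrium. Hence $\|\Sigma\|\le C$, which gives the bound $C/|S|$.

The same estimate shows that the vector of influences has Euclidean norm at most $C\sqrt n$. This vector is constant on each role, and each role makes up a fixed fraction of the nodes. Its entries are therefore bounded. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

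Until $k$ is fixed in Step 4, constants depend only on $\rho$, $\sigma^2$ and $D$.

### D.1. Step 1: The pattern

Take an integer $k\ge4$. Place $k^2$ *positions* at every site, and let $\Omega$ be the set of all positions. A *panel* is the union of a set of $k$ positions at one site and a set of $k$ positions at an adjacent site. We use all such panels. Every position lies in the same number $d\ge k^2$ of them, and $d$ does not depend on $L$.

Each position $v$ carries two *hubs*, $v^+$ and $v^-$. Each panel $F$ carries three nodes:

- an *insider* linked to $v^+$ for all $v\in F$;
- an *insider* linked to $v^-$ for all $v\in F$;
- a *bridge* linked to all $4k$ of these hubs.

This defines a pattern with connected undirected networks. There are $|\Omega|d/(2k)\ge2|\Omega|$ panels, so the insiders of each sign number at least $n/4$.

Let $P_{vv'}$ be the number of panels containing both $v$ and $v'$, divided by $2kd$. For a vector $z$ on $\Omega$, write $z_F$ for its average over $F$. Then $(Pz)_v$ is the average of $z_F$ over panels containing $v$. The average of $z_F^2$ over all panels is $z^\top Pz/|\Omega|$.

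The matrix $P$ is symmetric, stochastic and positive semidefinite, with diagonal entries $1/(2k)$. On vectors summing to zero at every site, it acts as the scalar

$$\frac1{2k}\Big(1-\frac{k-1}{k^2-1}\Big)=\frac1{2(k+1)}.$$

On vectors that are constant at every site, its eigenvalues are $\mu(\xi)=\frac12+\frac1{2D}\sum_j\cos\xi_j$.

We have $1-\mu(\xi)\ge c|\xi|^2$ on $[-\pi,\pi]^D$. Since $D\ge3$, the sums $L^{-D}\sum_{\xi\ne0}|\xi|^{-2}$ are bounded. As $|\Omega|=k^2L^D$, summing over the eigenvalues other than the simple eigenvalue 1 gives

$$\frac1{|\Omega|}\sum_{\mu\ne1}\frac{\mu}{1-\mu^2}\le\frac Ck,\qquad \frac1{|\Omega|}\sum_{\mu\ne1}\frac{\mu^2}{1-\mu^2}\le\frac C{k^2}. \tag{D.1}$$

This is the only use of the assumption $D\ge3$.

### D.2. Step 2: What a hub observes

Fix a symmetric equilibrium. Lattice symmetries and permutations of positions within sites act transitively on the pairs $v\in F$. Exchanging signs is also an automorphism. So insiders and bridges weight their neighbors equally, while a hub weights her insiders equally and her bridges equally. We use subscripts $H$, $I$ and $B$ for the three kinds of nodes.

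Write the action of $v^\pm$ as $u_v\pm z_v$. By the mirror decomposition, $z$ is independent of the state and of the errors in $u$. Define

$$E=\operatorname{Var}z_F\le\sigma^2,\qquad Z=\operatorname{Var}(Pz)_v .$$

Before seeing their signals, an insider and a bridge forecast $\theta_t$ by $\gamma_I(u_F\pm z_F)_{t-1}$ and $\gamma_B(u_F)_{t-1}$, respectively. For each, put $\ell=w/(b\gamma)=p/(\sigma^2\gamma)$, and let $\delta=\ell_I-\ell_B$. We claim that

$$c\le|\gamma_I|,|\gamma_B|\le C,\qquad cE\le\rho\delta\le CE. \tag{D.2}$$

Under the diffuse prior, $\gamma_I=\gamma_B=\rho$ and $p_I-p_B=\rho^2E$. So $\delta=\rho E/\sigma^2$, and the claim holds.

Under the stationary prior, let $V_\theta=1/(1-\rho^2)$, $U=\operatorname{Var}u_F$ and $\chi=\operatorname{Cov}(\theta_t,u_{F,t})$. A hub's action is a conditional expectation, so $\chi$ equals its variance and lies in $[q,V_\theta]$. Also $\chi^2/V_\theta\le U\le U+E\le V_\theta$. Linear regression gives

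$$\gamma_I=\frac{\rho\chi}{U+E},\qquad p_I=V_\theta-\frac{\rho^2\chi^2}{U+E}.$$

The same formulas with $E$ omitted hold for a bridge. Hence $\delta=V_\theta E/(\sigma^2\rho\chi)$, which proves (D.2).

Let $\bar a_I$ and $\bar a_B$ be the average date-$t$ actions of the insiders and bridges linked to $v^+$. With $\tilde u=(Pu_{t-1})_v$ and $\tilde z=(Pz_{t-1})_v$, we have

$$I^*:=\frac{\bar a_I}{b_I\gamma_I}=\ell_I\theta_t+\tilde u+\tilde z+\epsilon_I,\qquad B^*:=\frac{\bar a_B}{b_B\gamma_B}=\ell_B\theta_t+\tilde u+\epsilon_B .$$

The fresh noise terms have variances $\ell_I^2\sigma^2/d$ and $\ell_B^2\sigma^2/d$, both at most $C/d$.

Write the hub's social signal at date $t+1$ as $g(I^*-B^*)+hB^*$. Its error, whose variance we denote by $\kappa^2$, is

$$e=m\theta_t+h\tilde u+g\tilde z+g\epsilon_I+(h-g)\epsilon_B,\qquad m=g\delta+h\ell_B-1 .$$

Subtracting the actions of $v^+$ and $v^-$ gives

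$$z_{t+1}=\lambda Pz_{t-1}+\zeta_{t+1},\qquad \lambda=\rho b_Hg. \tag{D.3}$$

The innovation $\zeta_{t+1}$ is independent of $z_{t-1}$. Its covariance is $q_HI+q_IP$, where

$$q_H=w_H^2\sigma^2/2,\qquad q_I=\lambda^2\ell_I^2\sigma^2k/d .$$

Since $P$ has eigenvalue 1, stationarity requires $|\lambda|<1$. Consequently $|g|\le C$ and $q_I\le C$. Also $c\le q_H\le C$.

### D.3. Step 3: The hub's first-order condition

The innovation $\nu_t$ has coefficient $m$ in $e$, so $|m|\le\kappa$. We also have $|h|\le C\kappa$, for the following reasons.

- Under the diffuse prior, the adding-up constraint says that $h=-\rho m$.
- Under the stationary prior, $m\theta_t+h\tilde u$ is independent of the other terms of $e$, so its standard deviation is at most $\kappa$. The bound follows from $|m|\le\kappa$ and $\operatorname{Var}\tilde u\ge\chi^2/V_\theta$.

Since $1-g\delta=h\ell_B-m$, we obtain

$$|1-g\delta|\le C\kappa. \tag{D.4}$$

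Under either prior, optimality implies

$$\operatorname{Cov}(e,\bar a_I-\theta_t)=\operatorname{Cov}(e,\bar a_B-\theta_t)=\kappa^2 .$$

For the diffuse prior, this is the Lagrange condition. For the stationary prior, $e$ is orthogonal to the observations and $\operatorname{Cov}(e,-\theta_t)=\kappa^2$.

Take the covariance of $e$ with both sides of the identity

$$\frac{\bar a_I-\theta_t}{b_I\gamma_I}-\frac{\bar a_B-\theta_t}{b_B\gamma_B}=\tilde z+\epsilon_I-\epsilon_B-\Big(\frac1{\gamma_I}-\frac1{\gamma_B}\Big)\theta_t .$$

The last term is zero under the diffuse prior. Since $1/(b\gamma)-1/\gamma=\ell$, both cases yield

$$\kappa^2\delta=\operatorname{Cov}(e,\tilde z+\epsilon_I-\epsilon_B)=gZ+O(1/d).$$

Multiplying by $\rho b_H$ and using (D.2) and $d\ge k^2$, we find

$$c\kappa^2E\le\lambda Z+C/k^2. \tag{D.5}$$

### D.4. Step 4: Variance at frequency zero

By (D.3), the covariance matrix of $z_t$ is

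$$\Sigma_z=(q_HI+q_IP)(I-\lambda^2P^2)^{-1}.$$

By symmetry, $E=\operatorname{tr}(P\Sigma_z)/|\Omega|$ and $Z=\operatorname{tr}(P^2\Sigma_z)/|\Omega|$. The eigenvalue 1 of $P$ contributes to each of them the amount

$$Z_0=\frac{q_H+q_I}{|\Omega|(1-\lambda^2)}.$$

This is the variance of the average $\bar z_t$ of $z_t$ over $\Omega$, so $Z_0\le\sigma^2$. From $\Sigma_z\succeq q_HI$ and (D.1),

$$c/k\le E\le Z_0+C/k,\qquad Z\le Z_0+C/k^2. \tag{D.6}$$

We first show that $\lambda>0$ for large $k$. If $\lambda\le0$, then $g\delta\le0$ by (D.2), and (D.4) gives $\kappa\ge c$. Then (D.5) gives $E\le C/k^2$, contradicting (D.6).

Next, (D.4) and $|g\delta|\le CE$ imply $1\le C(\kappa+E)$. As $E$ is bounded, it follows that $1\le C(\kappa^2+E)$. Multiply by $E$ and apply (D.5) and (D.6):

$$\frac ck\le E\le C\Big(Z+\frac1{k^2}+E^2\Big)\le C\Big(Z_0+\frac1{k^2}\Big).$$

The last inequality uses $E^2\le2\sigma^2Z_0+C/k^2$. Fix $k$ large enough that this forces $Z_0\ge c/k$ for all $L$. Constants may now depend on $k$.

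Since $|\Omega|\asymp n$, the formula for $Z_0$ gives $1-\lambda\le C/n$. Averaging (D.3) over $\Omega$ shows that $\operatorname{sp}(A)\ge\sqrt\lambda$. This proves part 1.

For part 2, take the two groups to be the insiders of each sign. Then

$$\Gamma_t=2b_I\gamma_I\bar z_{t-1}+\epsilon_t,$$

where $\epsilon_t$ is fresh noise of variance $O(1/n)$. So $\Gamma$ is independent of $\theta$ and has variance at least $c$. Finally,

$$\mathbb E(\bar z_{t+2s}-\bar z_t)^2=2Z_0(1-\lambda^s)\le Cs/n,$$

which gives the remaining bound. ∎

### D.5. Proof of Corollary 1

For each hub $v^+$, add a follower who observes only that hub and is observed by nobody. A symmetric equilibrium of the original network extends to a translation-invariant equilibrium of the new one. Under either prior, each follower's coefficient on her hub is $\rho b_f$, where $b_f$ satisfies (A.1).

Raise the signal of $v^+$ by one and lower that of $v^-$ by one. The effects on the original nodes sum to zero by mirror symmetry. By (D.3), the total action of the $+$ hubs changes by $w_H\lambda^s$ at lag $2s$, and by zero at odd lags. Therefore

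$$\operatorname{SI}(v^+)-\operatorname{SI}(v^-)=\frac{\rho\, b_fw_H}{1-\lambda}.$$

The right side has absolute value at least $cn$. So at every position, one of the two hubs has influence of absolute value at least $cn/2$. The number of positions is proportional to $n$. ∎
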